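# The direction and rate of divergence of multipliers in jammed primal-dual interior methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

A line-search primal-dual interior method jams if its primal iterates converge to the boundary of the inequality constraints, its primal search directions and barrier parameter stay bounded, and every inequality constraint active at the limit blocks the step. Sporre and Forsgren showed, under further assumptions, that the multiplier search directions then diverge and, after normalization, approach a certain null space.

We show that the normalized directions converge, whatever the dimension of this null space, for a barrier method whose equality constraint gradients are linearly independent at the limit point. The limit direction is a Farkas certificate for the linearized constraints. Up to a logarithmic error, the multipliers equal a fixed vector times an explicit function of the step lengths. Convergence can fail without the rank condition, and also when a penalty term is present.

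Conversely, for three times continuously differentiable constraints and exact Hessians, every point and direction that satisfy our necessary conditions and a second-order nonsingularity condition are attained by some run. If the null space is also one-dimensional, the fraction-to-the-boundary rule jams from an open set of initial points. This proves, for suitable initial points, a failure of the shift reformulation that Sporre and Forsgren observed numerically.

**Key words.** Nonlinear programming, primal-dual interior method, jamming, infeasibility certificate.

**AMS subject classifications.** 65K05, 90C26, 90C30, 90C51.

## 1. Introduction

This paper concerns primal-dual interior methods for the problem

$$
(P)\qquad \underset{w\in\mathbb R^n}{\text{minimize}}\ f(w)\quad\text{subject to}\quad c_i(w)\ge 0,\ i\in\mathcal I,\qquad c_i(w)=0,\ i\in\mathcal E,
$$

where $f$ and $c$ are twice continuously differentiable. Such methods need an initial point that satisfies the inequalities strictly. A system $q(x)\ge0$ is therefore usually rewritten, with $w=(x,s)$, by means of slack or shift variables:

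$$
(P_{sl})\quad s\ge0,\ \ q(x)-s=0,\qquad\qquad (P_{sh})\quad q(x)+s\ge0,\ \ s=0 .
$$

Wächter and Biegler [WB00] discovered that line-search methods applied to $(P_{sl})$ can stall at an infeasible point of a well-posed problem. Following [BSV04], we call this *jamming*; see Definition 3.1 for the precise meaning. Sporre and Forsgren [SF02, Thm. 3.1] proved that the multiplier search directions $\Delta\lambda^{(k)}$ then diverge. Under additional assumptions on the multipliers, they showed that the normalized directions approach the null space of the transposed Jacobian of the equality and active inequality constraints. Their theorem leaves open whether a limit direction exists, which null vectors can occur, and how fast the divergence is.

We address these three questions. Given the step lengths $\alpha_k$ of a jammed run, let

$$
\sigma_k=\sum_{j\ge k}\alpha_j,\qquad t_k=\frac{\alpha_k}{\sigma_k},\qquad \rho_k=\prod_{j<k}(1+t_j). \tag{1.1}
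$$

Our main result applies to barrier methods when the equality constraint gradients are linearly independent at the limit point, as they always are for $(P_{sl})$ and $(P_{sh})$. It gives a vector $y$, positive on every active inequality constraint, such that

$$
\lambda^{(k)}=\rho_k\,y+O(\ln\rho_k),\qquad \sigma_k\Delta\lambda^{(k)}=\rho_k\,y+O(\ln\rho_k),\qquad \rho_k\to\infty .
$$

If the gradient of the Lagrangian is bounded, as assumed in [SF02], both errors are $O(1)$. No second-order or centrality condition is needed, and the gradients of the active inequality constraints may have any rank.

Section 2 describes the methods and earlier work. Section 3 contains the main theorem and two examples that delimit it. Section 4 gives a converse under additional smoothness and nondegeneracy assumptions, and Section 5 treats the two reformulations.

### 1.1. Notation

We write $g$ for the gradient of $f$ and $J$ for the Jacobian of $c$. An index set used as a subscript selects components or rows. Arguments and the iteration index are often omitted. A superscript $+$ then refers to the next iterate, and a superscript $*$ to evaluation at $w^*$. Norms are Euclidean and $e=(1,\dots,1)^T$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants for all large $k$.

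## 2. Background

### 2.1. The class of methods

We use the framework of [SF02]. For a barrier parameter $\mu_{\mathcal I}>0$ and a penalty parameter $\mu_{\mathcal E}\ge0$, the search direction solves

$$
H\Delta w-J^T\Delta\lambda=-(g-J^T\lambda), \tag{2.1a}
$$

$$
\lambda_i\nabla c_i^T\Delta w+c_i\Delta\lambda_i=\mu_{\mathcal I}-c_i\lambda_i,\quad i\in\mathcal I, \tag{2.1b}
$$

$$
J_{\mathcal E}\Delta w+\mu_{\mathcal E}\Delta\lambda_{\mathcal E}=-(c_{\mathcal E}+\mu_{\mathcal E}\lambda_{\mathcal E}). \tag{2.1c}
$$

A *barrier method* has $\mu_{\mathcal E}=0$ throughout.

**Algorithm 2.1.** Start from $(w,\lambda)$ with $c_{\mathcal I}(w)>0$ and $\lambda_{\mathcal I}>0$. For $k=0,1,\dots$:

1. Select $\mu_{\mathcal I}$, $\mu_{\mathcal E}$ and $H$, and solve (2.1).
2. Select $\alpha\in(0,1]$ such that $w^+=w+\alpha\Delta w$ and $\lambda^+=\lambda+\alpha\Delta\lambda$ satisfy $c_{\mathcal I}(w^+)>0$ and $\lambda^+_{\mathcal I}>0$.

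An infinite sequence generated in this way is called a *run*. In Section 3, the only requirement on $H$ is

$$
\|H^{(k)}\|=O(1+\|\lambda^{(k)}\|). \tag{2.2}
$$

When $w^{(k)}$ converges, this covers the Hessian of the Lagrangian $f-\lambda^Tc$ with the bounded modifications allowed in [SF02]. It also covers modifications that grow with the multipliers.

Let $\bar\alpha$ be the largest $\alpha\le1$ such that $c_{\mathcal I}+\alpha J_{\mathcal I}\Delta w\ge0$ and $\lambda_{\mathcal I}+\alpha\Delta\lambda_{\mathcal I}\ge0$. By the *fraction-to-the-boundary rule* we mean $\alpha=\tau\bar\alpha$ with $\tau\in(0,1)$. It is assumed only where stated.

### 2.2. Related work

The closest result is [SF02, Thm. 3.1], which we state precisely after Definition 3.1. The failure found in [WB00] has also been analyzed by Benson, Shanno and Vanderbei [BSV04] and by Byrd, Marazzi and Nocedal [BMN04].

Haeser, Hinder and Ye [HHY17] study boundedness and maximal complementarity of multipliers when the limit point is feasible. Hinder and Ye [HY18] and Dai, Liu and Sun [DLS18] design interior methods that detect local infeasibility. Our subject is the plain iteration (2.1) with an infeasible limit point.

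For infeasible linear programs, Todd [Tod03] shows that rescaled iterates of an infeasible-interior-point method can be viewed as searching for a Farkas certificate. Our rescaling is similar in spirit. Convergence to a ray is known for the primal-dual hybrid gradient method on linear programs [ADLL21]. We know of no such result for (2.1) on nonlinear problems.

Our main tool is the uniform bound on scaled projections due to Dikin [Dik74], Stewart [Ste89] and Todd [Tod90]. Forsgren and Sporre [FS01] discuss its connection with primal-dual Newton equations.

## 3. General analysis

**Definition 3.1.** *A run satisfying (2.2) is* jammed at $w^*$ *if $w^{(k)}\to w^*$, the sequences $\{\Delta w^{(k)}\}$ and $\{\mu_{\mathcal I}^{(k)}\}$ are bounded, the set $\mathcal A=\{i\in\mathcal I:c_i(w^*)=0\}$ is nonempty, and*

$$
\limsup_{k\to\infty}\ \{c_i(w^{(k)})+\nabla c_i(w^{(k)})^T\Delta w^{(k)}\}<0,\qquad i\in\mathcal A .
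$$

We put $\mathcal N=\mathcal I\setminus\mathcal A$ and $\mathcal G=\mathcal A\cup\mathcal E$.

Theorem 3.1 of [SF02] concerns jammed runs for which, in addition, $\mu_{\mathcal E}$, $g-J^T\lambda$ and the products $c_i\lambda_i$, $i\in\mathcal I$, are bounded and $\lambda_{\mathcal E}/\|\Delta\lambda\|\to0$. Its conclusion is that $\Delta\lambda_i\to\infty$ for $i\in\mathcal A$ and $J_{\mathcal G}^T\Delta\lambda_{\mathcal G}/\|\Delta\lambda\|\to0$.

### 3.1. Estimates from the complementarity equations

We use Gronwall's inequality in the following form. If $\sum\alpha_k<\infty$, and nonnegative sequences satisfy $x_{k+1}\le(1+O(\alpha_k))x_k+z_k$ for $k\ge k_0$, then $x_k=O(1+\sum_{k_0\le j<k}z_j)$.

The first lemma is a quantitative version of [SF02, Lemma 3.1].

**Lemma 3.1.** *For a jammed run, $\sum\alpha_k<\infty$, so that (1.1) is well defined. Moreover:*

1. *$w-w^*=O(\sigma)$ and $\rho\to\infty$.*
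2. *There is a $\delta>0$ such that, for $i\in\mathcal A$,*
$$c_i\asymp\sigma,\qquad \Delta\lambda_i\asymp\lambda_i/\sigma,\qquad \lambda_i\ge\delta\rho^{\delta},\qquad \lambda_i=O(1/\sigma).$$
3. *$\lambda_{\mathcal N}$ and $\Delta\lambda_{\mathcal N}$ are bounded.*

**Proof.** Let $b_i=-\nabla c_i^T\Delta w$. Then (2.1b) reads

$$
c_i\Delta\lambda_i=\mu_{\mathcal I}+\lambda_i(b_i-c_i),\qquad i\in\mathcal I. \tag{3.1}
$$

Fix $i\in\mathcal A$. By assumption $b_i\asymp1$, so $\Delta w$ is eventually bounded away from zero. Since $\alpha\Delta w\to0$, we have $\alpha\to0$. Taylor's formula gives

$$
c_i-c_i^+=\alpha b_i+O(\alpha^2)\asymp\alpha .
$$

Summation shows that $\sum\alpha_k<\infty$ and $c_i\asymp\sigma$. Boundedness of $\Delta w$ gives $w-w^*=O(\sigma)$. Since $0<t<1$, $\sigma^+=(1-t)\sigma$ and $\sigma\to0$, we have $\sum t_k=\infty$. Hence $\rho\to\infty$.

By (3.1), $\Delta\lambda_i>0$ for large $k$. Thus $\lambda_i$ is bounded away from zero, and (3.1) yields $\Delta\lambda_i\asymp\lambda_i/\sigma$. For some $\delta\in(0,1]$ and all large $k$, therefore,

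$$
\lambda_i^+\ge(1+\delta t)\lambda_i\ge(1+t)^\delta\lambda_i .
$$

This gives the lower bound on $\lambda_i$, after a reduction of $\delta$ if necessary.

For the upper bound, we use $c_i^+\le c_i$, (3.1) and $\alpha\le\sigma=O(c_i)$ to obtain

$$
c_i^+\lambda_i^+\le\big(c_i-\alpha b_i+O(\alpha^2)\big)\lambda_i+\alpha c_i\Delta\lambda_i\le(1+O(\alpha))\,c_i\lambda_i+\alpha\mu_{\mathcal I}.
$$

By Gronwall's inequality, $c_i\lambda_i$ is bounded.

Finally, for $i\in\mathcal N$, (3.1) gives $\Delta\lambda_i=O(1+\lambda_i)$. Another use of Gronwall's inequality proves the last statement. ∎

### 3.2. Limit direction and rate of divergence

The limits that can occur are described by the following conditions.

**Definition 3.2.** *Let $c_{\mathcal I}(w^*)\ge0$ with a nonempty active set $\mathcal A$, and let $J^*_{\mathcal E}$ have full row rank. Then $(w^*,y,d)$ is a* jamming triple *if*

$$
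J^{*T}y=0,\quad y_{\mathcal A}>0,\quad y_{\mathcal N}=0,\qquad J^*_{\mathcal E}d=c^*_{\mathcal E},\quad J^*_{\mathcal A}d>0 .
$$

Every jamming triple satisfies

$$
y^Tc^*=y_{\mathcal E}^Tc_{\mathcal E}^*=-y_{\mathcal A}^TJ_{\mathcal A}^*d<0. \tag{3.2}
$$

Thus $y$ is a Farkas certificate showing that the constraints linearized at $w^*$ are inconsistent.

The next lemma is the Dikin–Stewart–Todd bound. We include the known sign argument (see [Ste89]) for completeness.

**Lemma 3.2.** *For each subspace $L$ of $\mathbb R^m$ there is a constant $C$ such that $\|z\|\le C\|z+Dv\|$ for all $z\in L^\perp$, all $v\in L$ and all positive definite diagonal matrices $D$.*

**Proof.** Otherwise there are sequences with $\|z^{(j)}\|=1$, $z^{(j)}\to z\in L^\perp$ and $D^{(j)}v^{(j)}\to-z$. For large $j$, we then have $z_iv_i^{(j)}<0$ whenever $z_i\ne0$. This contradicts $z^Tv^{(j)}=0$. ∎

Part (a) of the main theorem contains [SF02, Thm. 3.1]. Part (c) is the principal result.

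**Theorem 3.1.** *Consider a run that is jammed at $w^*$.*

**(a)** *It holds that $\Delta\lambda_i\to\infty$ for $i\in\mathcal A$, and*

$$
J_{\mathcal G}^T\Delta\lambda_{\mathcal G}/\|\Delta\lambda\|=O\big(\sigma+\|\lambda_{\mathcal E}\|/\|\Delta\lambda\|\big). \tag{3.3}
$$

**(b)** *If $J_{\mathcal E}^*$ has full row rank, then $\|\lambda\|\asymp\sigma\|\Delta\lambda\|$, so the right-hand side of (3.3) is $O(\sigma)$. Moreover, $c^*_{\mathcal E}\ne0$ and $\mu_{\mathcal E}=o(\sigma)$.*

**(c)** *If $J_{\mathcal E}^*$ has full row rank and $\mu_{\mathcal E}=0$ throughout, then there is a jamming triple $(w^*,y,d)$ such that*

$$
\lambda^{(k)}=\rho_ky+O(\ln\rho_k),\qquad \sigma_k\Delta\lambda^{(k)}=\rho_ky+O(\ln\rho_k). \tag{3.4}
$$

*In particular, $\lambda/\|\lambda\|$ and $\Delta\lambda/\|\Delta\lambda\|$ both converge to $y/\|y\|$. If $g-J^T\lambda$ is bounded, the errors in (3.4) are $O(1)$.*

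**Proof.** (a) Lemma 3.1 gives $\Delta\lambda_i\to\infty$ for $i\in\mathcal A$, and $1+\|\lambda_{\mathcal I}\|=O(\sigma\|\Delta\lambda_{\mathcal A}\|)$. By (2.1a), (2.2) and the boundedness of $\Delta w$ and $\Delta\lambda_{\mathcal N}$,

$$
J_{\mathcal G}^T\Delta\lambda_{\mathcal G}=O(1+\|\lambda\|)=O(\sigma\|\Delta\lambda_{\mathcal A}\|+\|\lambda_{\mathcal E}\|). \tag{3.5}
$$

This proves (3.3).

(b) The rank condition and (3.5) give $\Delta\lambda_{\mathcal E}=O(\|\Delta\lambda_{\mathcal A}\|+\|\lambda_{\mathcal E}\|)$. Since $\Delta\lambda_{\mathcal A}>0$ for large $k$, there is a constant $C$ such that eventually

$$
\|\lambda_{\mathcal E}^+\|\le(1+C\alpha)\|\lambda_{\mathcal E}\|+C\sum_{i\in\mathcal A}(\lambda_i^+-\lambda_i).
$$

The last term telescopes, so Gronwall's inequality gives $\lambda_{\mathcal E}=O(\|\lambda_{\mathcal A}\|)$. With Lemma 3.1, this implies

$$
\|\lambda\|\asymp\sigma\|\Delta\lambda_{\mathcal A}\|\asymp\sigma\|\Delta\lambda\|,\qquad \sigma\|\lambda\|=O(1). \tag{3.6}
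$$

Multiplying (3.5) by $\Delta w^T$, we find

$$
\Delta\lambda_{\mathcal E}^TJ_{\mathcal E}\Delta w=\sum_{i\in\mathcal A}b_i\Delta\lambda_i+O(\sigma\|\Delta\lambda\|)\asymp\|\Delta\lambda\| .
$$

Hence $\|\Delta\lambda_{\mathcal E}\|\asymp\|\Delta\lambda\|$, and so $\lambda_{\mathcal E}=o(\|\Delta\lambda_{\mathcal E}\|)$. By (2.1c), $\mu_{\mathcal E}(\lambda_{\mathcal E}+\Delta\lambda_{\mathcal E})$ is bounded, so $\mu_{\mathcal E}=O(\sigma/\|\lambda\|)=o(\sigma)$. Equation (2.1c) also gives $-\Delta\lambda_{\mathcal E}^Tc_{\mathcal E}\ge\Delta\lambda_{\mathcal E}^TJ_{\mathcal E}\Delta w$ for large $k$. Therefore $c^*_{\mathcal E}\neq0$.

(c) Let

$$
\eta=\sigma\Delta\lambda_{\mathcal G}-\lambda_{\mathcal G}.
$$

Put $\kappa_k=1$ if $g-J^T\lambda$ is bounded, and $\kappa_k=1+\sum_{j<k}t_j$ otherwise. Since $t\le\log_2(1+t)$ on $[0,1]$, we have $\kappa\le1+\log_2\rho$. We show that $\eta=O(\kappa)$ and then solve the recursion for $\lambda$.

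*Step 1: the dual equation.* By (3.5), (3.6) and $J-J^*=O(\sigma)$,

$$
\sigma J_{\mathcal G}^{*T}\Delta\lambda_{\mathcal G}=O(1).
$$

Thus $J_{\mathcal G}^{*T}\lambda_{\mathcal G}$ changes by $O(t)$ in each iteration. If $g-J^T\lambda$ is bounded, we have directly $J_{\mathcal G}^{*T}\lambda_{\mathcal G}=J_{\mathcal G}^T\lambda_{\mathcal G}+O(\sigma\|\lambda\|)=O(1)$. In either case,

$$
J_{\mathcal G}^{*T}\lambda_{\mathcal G}=O(\kappa),\qquad J_{\mathcal G}^{*T}\eta=O(\kappa). \tag{3.7}
$$

Consequently $\eta=\hat\eta+O(\kappa)$, where $\hat\eta$ is the orthogonal projection of $\eta$ onto the null space of $J_{\mathcal G}^{*T}$.

*Step 2: the primal equation.* Let $u=(w-w^*)/\sigma$. By (2.1c), $J^*_{\mathcal E}\Delta w=-c^*_{\mathcal E}+O(\sigma)$. The vector

$$
-u^{(k)}=\sum_{j\ge k}\frac{\alpha_j}{\sigma_k}\Delta w^{(j)}
$$

is a convex combination of the current and later search directions. Hence $J_{\mathcal E}^*u=c_{\mathcal E}^*+O(\sigma)$, and $J^*_{\mathcal E}(u+\Delta w)=O(\sigma)$. We may therefore write $u+\Delta w=\hat p+O(\sigma)$ with $J^*_{\mathcal E}\hat p=0$.

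Define the fixed subspace $L=\{J_{\mathcal A}^*p:J_{\mathcal E}^*p=0\}$. Then $v=J^*_{\mathcal A}\hat p$ belongs to $L$, and $\hat\eta_{\mathcal A}$ belongs to $L^\perp$.

*Step 3: complementarity.* For $i\in\mathcal A$, (2.1b) can be written as

$$
\frac{c_i}{\sigma}\,\eta_i+\lambda_i\Big(\frac{c_i}{\sigma}+\nabla c_i^T\Delta w\Big)=\mu_{\mathcal I}-c_i\lambda_i .
$$

By Taylor's formula, the expression in parentheses is $v_i+O(\sigma)$. Lemma 3.1 gives $c_i/\sigma\asymp1$ and $\sigma\lambda_i=O(1)$. With $D=\operatorname{diag}(\sigma\lambda_i/c_i)_{i\in\mathcal A}$, we obtain

$$
\hat\eta_{\mathcal A}+Dv=O(\kappa).
$$

Lemma 3.2 now gives $\hat\eta_{\mathcal A}=O(\kappa)$, regardless of the relative sizes of the multipliers. Since $J_{\mathcal E}^{*T}\hat\eta_{\mathcal E}=-J_{\mathcal A}^{*T}\hat\eta_{\mathcal A}$, the rank condition gives $\hat\eta_{\mathcal E}=O(\kappa)$. Thus $\eta=O(\kappa)$.

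*Step 4: the recursion.* We have $\lambda^+_{\mathcal G}=(1+t)\lambda_{\mathcal G}+t\eta$, that is,

$$
\frac{\lambda_{\mathcal G}^+}{\rho^+}-\frac{\lambda_{\mathcal G}}{\rho}=\Big(\frac1\rho-\frac1{\rho^+}\Big)\eta .
$$

Since $\kappa^+\le\kappa+t$,

$$
\Big(\frac1\rho-\frac1{\rho^+}\Big)\kappa\le\frac{\kappa+1}{\rho}-\frac{\kappa^++1}{\rho^+}.
$$

The right-hand side telescopes. Hence $\lambda_{\mathcal G}/\rho$ converges to a vector $y_{\mathcal G}$, with error $O(\kappa/\rho)$. Put $y_{\mathcal N}=0$. As $\eta=O(\kappa)$, and $\lambda_{\mathcal N}$ and $\Delta\lambda_{\mathcal N}$ are bounded, both expansions in (3.4) hold with error $O(\kappa)$.

It remains to verify Definition 3.2. Division of (3.7) by $\rho$ gives $J^{*T}y=0$. Clearly $y_{\mathcal A}\ge0$. If $y_i=0$ for some $i\in\mathcal A$, then $\lambda_i=O(\ln\rho)$, which contradicts $\lambda_i\ge\delta\rho^\delta$. Finally, any limit point $d$ of $-\Delta w$ satisfies $J^*_{\mathcal E}d=c^*_{\mathcal E}$ and $J_{\mathcal A}^*d>0$. ∎

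By part (b), a method that keeps $\mu_{\mathcal E}$ bounded away from zero cannot jam at a point where $J_{\mathcal E}$ has full row rank. For barrier methods, part (c) leads to rates that do not depend on the problem.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1(c), $\bar\alpha_k/\sigma_k\to1$. If also $\alpha_k=\tau\bar\alpha_k$ with a fixed $\tau\in(0,1)$, then*

$$
\frac{\alpha_{k+1}}{\alpha_k}\to1-\tau,\qquad \frac{\|\lambda^{(k+1)}\|}{\|\lambda^{(k)}\|}\to1+\tau,\qquad \frac{\|\Delta\lambda^{(k+1)}\|}{\|\Delta\lambda^{(k)}\|}\to\frac{1+\tau}{1-\tau}.
$$

**Proof.** For $i\in\mathcal A$, (3.4) gives $\sigma\Delta\lambda_i/\lambda_i\to1$, and then (3.1) gives $\sigma b_i/c_i\to1$. For $i\in\mathcal N$, $c_i$ is bounded away from zero and $\Delta\lambda_i/\lambda_i$ is bounded below. Hence, for large $k$,

$$
\bar\alpha=\min_{i\in\mathcal A}c_i/b_i=(1+o(1))\sigma .
$$

If $\alpha=\tau\bar\alpha$, then $t\to\tau$, and the limits follow from (1.1) and (3.4). ∎

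### 3.3. Two examples without a limit direction

Neither of the two assumptions in Theorem 3.1(c) can be dropped. Both examples below use $f=0$, $\mu_{\mathcal I}=1$ and the exact Hessian. Both satisfy all the assumptions of [SF02, Thm. 3.1].

**Example 3.1 (rank deficiency).** Let $\Omega$ be the rotation of $\mathbb R^2$ by $\pi/2$. Put $\Phi(z)=|z|^3\exp(\Omega\ln|z|)$ and $\Phi(0)=0$. Then $\Phi$ is twice continuously differentiable, and $\Phi'=\Phi\,(3I+\Omega)/z$ for $z>0$. For $(z,x)\in\mathbb R\times\mathbb R^2$, consider the constraints

$$
z\ge0,\qquad z+1=0,\qquad \Phi(z)^Tx=0,
$$

with multipliers $\lambda_1$, $\lambda_2$ and $\nu\in\mathbb R^2$.

Take $\mu_{\mathcal E}=0$ and $\alpha=z/(2+2z)$, and start from $z=1$, $x=0$, $\lambda_1=-\lambda_2=1$, $\nu\ne0$. The unique solution of (2.1) is

$$
\Delta z=-1-z,\quad \Delta x=0,\quad \Delta\lambda_1=-\Delta\lambda_2=\frac{1+\lambda_1}{z},\quad \Delta\nu=\frac{1+z}{z}(3I+\Omega)\nu-\nu .
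$$

Thus $z^{(k)}=2^{-k}$, and the run is jammed at the origin. Moreover, $\lambda_1=O(1.5^k)$ and

$$
\nu^+=\big((\tfrac52-\alpha)I+\tfrac12\Omega\big)\nu .
$$

In each iteration, $\nu$ is stretched by a factor between $2$ and $3$ and rotated by an angle that tends to $\arctan(1/5)$. It follows that $\Delta\nu$ dominates $\Delta\lambda$ and that $\Delta\lambda/\|\Delta\lambda\|$ has no limit. On the other hand, $\|g-J^T\lambda\|=8^{-k}\|\nu\|\to0$ and $\lambda_{\mathcal E}/\|\Delta\lambda\|\to0$.

**Example 3.2 (penalty term).** For $w\in\mathbb R^2$, let $c_{\mathcal I}=w$ and $c_{\mathcal E}=w+e$, so that $J_{\mathcal E}=I$. We take $\lambda_{\mathcal E}=-\lambda_{\mathcal I}$, a relation that (2.1a) preserves. For $i\in\mathcal I=\{1,2\}$, put $\pi_i=w_i\lambda_i$ and $\theta_i=-\Delta w_i/w_i$. Let $X=w_1/w_2$ and $\mu_{\mathcal E}=2\chi w_1w_2$, where $\chi\in\{0,1\}$. With $j=3-i$, (2.1) gives

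$$
\theta_i=\frac{1+w_i-2\chi w_j}{w_i+2\chi\pi_iw_j},\qquad \Delta\lambda_i=\frac{1-\pi_i+\pi_i\theta_i}{w_i},
$$

$$
1-\pi_i^+=(1-\pi_i)\big(1-\alpha(1-\alpha\theta_i)\big)+\pi_i(\alpha\theta_i)^2 .
$$

For a small $\varepsilon>0$, start from $w=(2\varepsilon,\varepsilon)$, $\pi_1=\pi_2=1$ and $\chi=0$. Choose $\alpha_k$ so that $\alpha_k\max_i\theta_i=\varepsilon/(k+1)$. Switch $\chi$ to $1$ when $X>3$, and back to $0$ when $X<2$.

By induction, $w$ decreases, $0\le1-\pi_i\le\varepsilon^2\sum_{l=1}^k l^{-2}$, $X$ stays within $O(\varepsilon)$ of $[2,3]$, and

$$
\frac{\theta_1}{\theta_2}=\frac{1+2\chi X}{X+2\chi}+O(\varepsilon).
$$

Indeed, this ratio is at most $1/2+O(\varepsilon)$ when $\chi=0$, and at least $5/4-O(\varepsilon)$ when $\chi=1$. Since $X^+/X=(1-\alpha\theta_1)/(1-\alpha\theta_2)$, the value $\ln X$ rises in the first case and falls in the second, by an amount of exact order $\varepsilon/(k+1)$.

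The harmonic series diverges, so $w\to0$ and $\chi$ switches infinitely often. The run is jammed, since $-\Delta w_i=w_i\theta_i\asymp1$. However,

$$
\Delta\lambda_1/\Delta\lambda_2=\theta_1/(X\theta_2)+O(\varepsilon)
$$

is at most $1/4+O(\varepsilon)$ when $\chi=0$, and at least $7/15-O(\varepsilon)$ when $\chi=1$. Again there is no limit direction.

## 4. Converse results for barrier methods

We now ask which jamming triples occur. Throughout this section, $c$ is three times continuously differentiable, $H$ is the exact Hessian of the Lagrangian, $\mu_{\mathcal E}=0$, and $\mu_{\mathcal I}>0$ is fixed.

Let $W(w,v)=\sum_{i\in\mathcal G}v_i\nabla^2c_i(w)$. A jamming triple is *nondegenerate* if $Z^TW(w^*,y_{\mathcal G})Z$ is nonsingular, where the columns of $Z$ form a basis for the null space of $J^*_{\mathcal G}$. This condition is void when $J_{\mathcal G}^*$ has full column rank. The triple is *simple* if the null space of $J_{\mathcal G}^{*T}$ is one-dimensional.

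### 4.1. The search direction near a jamming triple

Fix a nondegenerate jamming triple $(w^*,y,d)$. Call $\bar w$ a *center* if $c_{\mathcal A}(\bar w)=0$ and $J_{\mathcal G}(\bar w)$ has the same rank as $J^*_{\mathcal G}$. A bar on $c$ or $J$ denotes evaluation at $\bar w$. For a center $\bar w$ and positive scalars $\sigma$ and $\rho$, which are now free parameters, write

$$
w=\bar w+\sigma u,\quad \lambda_{\mathcal G}=\rho\ell,\qquad \Delta w=p-u,\quad \Delta\lambda_{\mathcal G}=\frac\rho\sigma(\ell+h).
$$

Let $\beta=\bar J_{\mathcal E}u-\bar c_{\mathcal E}$ and $\gamma=\bar J_{\mathcal G}^T\ell$.

**Lemma 4.1.** *Let $\delta>0$ be sufficiently small. Assume that $0<\lambda_{\mathcal N}\le2e$, and that $\|\bar w-w^*\|$, $\|u-d\|$, $\|\ell-y_{\mathcal G}\|$, $\sigma$ and $1/\rho$ are at most $\delta$. Then $c_{\mathcal I}(w)>0$, $\lambda_{\mathcal I}>0$, the system (2.1) is nonsingular, and, with uniform constants,*

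$$
(p,h)=O(\|\beta\|+\|\gamma\|+\sigma+1/\rho),\qquad \bar J_{\mathcal E}p=\beta+O(\sigma),\qquad \bar J_{\mathcal G}^Th=-\gamma+O(\sigma). \tag{4.1}
$$

*Moreover, $\Delta w=-d+O(\delta)$, $\Delta\lambda_{\mathcal N}=O(1)$ and $\bar\alpha=(1+O(\delta))\sigma$.*

**Proof.** Positivity follows from $c_{\mathcal A}(w)=\sigma(J^*_{\mathcal A}d+O(\delta))$, $c^*_{\mathcal N}>0$ and $y_{\mathcal A}>0$.

Let $R=1+\|p\|+\|h\|$ and $\xi=\sigma+1/\rho$. Below, a remainder $O(aR)$ stands for an affine function of $(p,h)$ whose coefficients are $O(a)$.

Eliminate $\Delta\lambda_{\mathcal N}$ by (2.1b). Since $H=-\rho W(w,\ell)+O(1)$, division of (2.1a) by $-\rho$ gives

$$
W(w,\ell)(p-u)+\sigma^{-1}J_{\mathcal G}(w)^T\big((1+\sigma)\ell+h\big)=O(R/\rho).
$$

Inserting $J_{\mathcal G}(w)^Tv=\bar J_{\mathcal G}^Tv+\sigma W(\bar w,v)u+O(\sigma^2\|v\|)$, we obtain

$$
W(\bar w,\ell)p+W(\bar w,h)u+\sigma^{-1}\bar J_{\mathcal G}^T\big((1+\sigma)\ell+h\big)=O(\xi R). \tag{4.2}
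$$

Let $(Y\ Z)$ be an orthogonal matrix such that $Z$ spans the null space of $\bar J_{\mathcal G}$. The rank is the same at all centers, so this matrix can be chosen to converge as $\bar w\to w^*$. Multiply (4.2) by $\sigma Y^T$ and by $Z^T$, divide (2.1b) by $\rho$, and expand (2.1b) and (2.1c) about $\bar w$. This yields the equivalent square system

$$
\begin{aligned}
Y^T\bar J_{\mathcal G}^Th&=-Y^T\gamma+O(\sigma R),\\
Z^T\big(W(\bar w,\ell)p+W(\bar w,h)u\big)&=O(\xi R),\\
\ell_i(\bar Jp)_i+(\bar Ju)_i\,h_i&=O(\xi R),\qquad i\in\mathcal A,\\
\bar J_{\mathcal E}p&=\beta+O(\sigma R).
\end{aligned}
$$

As $\delta\to0$, its matrix tends to that of the left-hand sides at $(\bar w,u,\ell)=(w^*,d,y_{\mathcal G})$. Let $(p,h)$ be a null vector of this limit matrix. Then $J_{\mathcal G}^{*T}h=0$ and $J^*_{\mathcal E}p=0$, so

$$
0=h^TJ^*_{\mathcal G}p=-\sum_{i\in\mathcal A}\frac{(J^*d)_i}{y_i}\,h_i^2 .
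$$

Hence $h_{\mathcal A}=0$ and $J^*_{\mathcal A}p=0$. The rank of $J^*_{\mathcal E}$ gives $h_{\mathcal E}=0$, and nondegeneracy then gives $p=0$.

The matrix therefore has a uniformly bounded inverse for small $\delta$, which gives the first estimate in (4.1). Since $\beta$ and $\gamma$ are $O(\delta)$, so are $p$ and $h$. Thus $R=O(1)$, and the other two estimates follow from the last and first block rows. Here we use that $\bar J_{\mathcal G}^Th+\gamma$ lies in the range of $Y$.

Finally, $\Delta w=-d+O(\delta)$. For $i\in\mathcal A$, we have $\Delta\lambda_i>0$ and $c_i/b_i=(1+O(\delta))\sigma$. For $i\in\mathcal N$, $c_i$ is bounded away from zero, and (3.1) shows that $\Delta\lambda_i=O(1)$ and that $\Delta\lambda_i/\lambda_i$ is bounded below. This gives the estimate of $\bar\alpha$. ∎

### 4.2. Existence and stability of jamming

The first converse prescribes both the limit point and the limit direction. Its proof uses the Lyapunov–Perron construction from the theory of stable manifolds.

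**Theorem 4.1.** *Under the assumptions of this section, let $(w^*,y,d)$ be a nondegenerate jamming triple. Then there is a run that is jammed at $w^*$ and satisfies $\Delta w\to-d$ and $\Delta\lambda/\|\Delta\lambda\|\to y/\|y\|$.*

**Proof.** Fix $t\in(0,1)$ and $\bar w=w^*$. For a small $\varepsilon>0$, let

$$
\sigma_k=\varepsilon(1-t)^k,\qquad \rho_k=(1+t)^k/\varepsilon,\qquad \alpha_k=t\sigma_k .
$$

Then $\sigma_k\le1/\rho_k\le\varepsilon$, and the iteration reads

$$
u^+=u+\frac{t}{1-t}\,p,\qquad \ell^+=\ell+\frac t{1+t}\,h,\qquad \lambda_{\mathcal N}^+=\lambda_{\mathcal N}+t\sigma\Delta\lambda_{\mathcal N}.
$$

Let $\zeta$ consist of $\lambda_{\mathcal N}-e$, the projection of $u-d$ onto the null space of $J^*_{\mathcal E}$, and the projection of $\ell-y_{\mathcal G}$ onto the null space of $J_{\mathcal G}^{*T}$. Then $(\beta,\gamma,\zeta)$, with $\gamma$ in the range of $J_{\mathcal G}^{*T}$, are affine coordinates for $(u,\ell,\lambda_{\mathcal N})$ that vanish at $(d,y_{\mathcal G},e)$. In these coordinates the iteration is

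$$
\sigma^+\beta^+=\sigma\beta+F_1,\qquad \rho^+\gamma^+=\rho\gamma+F_2,\qquad \zeta^+=\zeta+F_3, \tag{4.3}
$$

where $F_1=t\sigma(J^*_{\mathcal E}p-\beta)$ and $F_2=t\rho(J^{*T}_{\mathcal G}h+\gamma)$. Wherever Lemma 4.1 applies, the $F_i$ are continuous functions of the current iterate, and

$$
F_1=O(\sigma^2),\qquad F_2=O(\rho\sigma),\qquad F_3=O(\|\beta\|+\|\gamma\|+1/\rho).
$$

Let $\mathcal S$ be the set of sequences with $\|\beta^{(k)}\|\le K_1\sigma_k$, $\|\gamma^{(k)}\|\le K_1\sigma_k$ and $\|\zeta^{(k)}\|\le K_2/\rho_k$ for all $k$. For given $K_1$ and $K_2$, the lemma applies to all their terms when $\varepsilon$ is small. Map a sequence in $\mathcal S$ to

$$
\tilde\beta^{(k)}=-\frac1{\sigma_k}\sum_{j\ge k}F_1^{(j)},\qquad \tilde\gamma^{(k)}=-\frac1{\rho_k}\sum_{j\ge k}F_2^{(j)},\qquad \tilde\zeta^{(k)}=-\sum_{j\ge k}F_3^{(j)} .
$$

The sequences $\sigma_j^2$, $\rho_j\sigma_j=(1-t^2)^j$ and $1/\rho_j$ decay geometrically. Hence

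$$
\|\tilde\beta^{(k)}\|\le C\sigma_k,\qquad \|\tilde\gamma^{(k)}\|\le C\sigma_k,\qquad \|\tilde\zeta^{(k)}\|\le C(1+K_1)/\rho_k,
$$

with $C$ independent of $K_1$, $K_2$ and $\varepsilon$. Choose $K_1=C$ and $K_2=C(1+C)$, and then take $\varepsilon$ small. The map now sends $\mathcal S$ into itself.

In the product topology, $\mathcal S$ is compact and convex, and the map is continuous because the series converge uniformly. By the Schauder–Tychonoff theorem it has a fixed point. A fixed point satisfies (4.3) and is therefore a run. Along this run, $u\to d$, $\ell\to y_{\mathcal G}$ and $(p,h)\to0$, which proves the assertions. ∎

For simple triples, jamming persists under perturbations of the initial point and of the step lengths.

**Theorem 4.2.** *Under the assumptions of this section, let $(w^*,y,d)$ be a simple nondegenerate jamming triple, and let $0<\tau_1\le\tau_2<1$. For every sufficiently small $\varepsilon>0$, the point*

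$$
w=w^*+\varepsilon d,\qquad \lambda_{\mathcal G}=y_{\mathcal G}/\varepsilon,\qquad \lambda_{\mathcal N}=e \tag{4.4}
$$

*has a neighborhood $U$ with the following property. For any initial point in $U$ and any step lengths $\alpha_k\in[\tau_1\bar\alpha_k,\tau_2\bar\alpha_k]$, the run is well defined and is jammed at a point within $O(\varepsilon)$ of $w^*$, with active set $\mathcal A$.*

**Proof.** We first attach a center to each iterate. For $r$ near $c^*_{\mathcal E}$, consider the square system

$$
J_{\mathcal G}(\bar w)^Tv=0,\quad y_{\mathcal G}^T(v-y_{\mathcal G})=0,\quad c_{\mathcal A}(\bar w)=0,\quad (1+\sigma)c_{\mathcal E}(\bar w)=r
$$

in the unknowns $(\bar w,v,\sigma)$. For $r=c_{\mathcal E}^*$ it has the solution $(w^*,y_{\mathcal G},0)$. A null vector of the Jacobian at this solution satisfies

$$
W(w^*,y_{\mathcal G})\dot w+J_{\mathcal G}^{*T}\dot v=0,\quad y_{\mathcal G}^T\dot v=0,\quad J^*_{\mathcal A}\dot w=0,\quad J^*_{\mathcal E}\dot w+\dot\sigma c_{\mathcal E}^*=0 .
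$$

Since $y_{\mathcal G}^TJ_{\mathcal G}^*\dot w=0$, (3.2) gives $\dot\sigma=0$. Nondegeneracy then gives $\dot w=0$, and simplicity gives $\dot v=0$.

By the implicit function theorem, there is a locally unique solution, and it is Lipschitz continuous in $r$. The point $\bar w(r)$ is a center: the rank of $J_{\mathcal G}$ is at least $|\mathcal G|-1$ near $w^*$, and $v\ne0$. By uniqueness, multiplying $r$ by a scalar near one multiplies $1+\sigma$ by that scalar and leaves $\bar w$ unchanged.

For an iterate $w$, define $\bar w$ and $\sigma$ by taking $r=c_{\mathcal E}(w)$. Put $t=\alpha/\sigma$, $\rho_0=1/\varepsilon$ and $\rho^+=(1+t)\rho$. Suppose that Lemma 4.1 applies at the current iterate. For small $\delta$ it gives $\tau_1/2\le t\le(1+\tau_2)/2$. Expansion of $c_{\mathcal E}(\bar w+\sigma u)=(1+\sigma)\bar c_{\mathcal E}$ gives $\beta=O(\sigma)$. By (2.1c), $c_{\mathcal E}(w^+)=(1-\alpha)c_{\mathcal E}(w)+O(\sigma^2)$, and so

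$$
\bar w^+=\bar w+O(\sigma^2),\qquad \sigma^+=(1-t)\sigma+O(\sigma^2)>0 .
$$

Combining this with (4.1), we obtain

$$
\gamma^+=\frac{\gamma}{1+t}+O(\sigma),\qquad (\bar w,u,\ell,\lambda_{\mathcal N})^+=(\bar w,u,\ell,\lambda_{\mathcal N})+O(\|\gamma\|+\sigma+1/\rho). \tag{4.5}
$$

Also, $\lambda_{\mathcal N}^+>0$ because $\alpha<\bar\alpha$.

Let $\vartheta=1/(1+\tau_1/2)$ and fix $\vartheta'\in(1-\tau_1/2,\vartheta)$. For small $\delta$ we have $\sigma^+\le\vartheta'\sigma$. Hence, for a sufficiently large constant $K$, the quantity

$$
\omega=\|\gamma\|+K\sigma+1/\rho
$$

satisfies $\omega^+\le\vartheta\omega$. By (4.5), the total change in $(\bar w,u,\ell,\lambda_{\mathcal N})$ is $O(\omega_0)$ for as long as the lemma applies.

At the point (4.4), $c_{\mathcal E}(w)=(1+\varepsilon)c_{\mathcal E}^*+O(\varepsilon^2)$. Thus $\bar w=w^*+O(\varepsilon^2)$ and $\sigma=\varepsilon+O(\varepsilon^2)$. In a small neighborhood $U$ of this point, therefore, $\sigma>0$, $\omega_0=O(\varepsilon)$, and $(\bar w,u,\ell,\lambda_{\mathcal N})$ is within $O(\varepsilon)$ of $(w^*,d,y_{\mathcal G},e)$.

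For small $\varepsilon$, induction now shows that the lemma applies at every iterate. The centers converge and $\sigma\to0$, so $w$ converges to a point within $O(\varepsilon)$ of $w^*$ with active set $\mathcal A$. Since $\Delta w=-d+O(\delta)$ and $J^*_{\mathcal A}d>0$, the run is jammed. ∎

## 5. Specialization to the two reformulations

### 5.1. The limit direction as a certificate

Let $Q(x)$ be the Jacobian of $q(x)$. Then $J_{\mathcal E}=(Q\ \ {-I})$ for $(P_{sl})$ and $J_{\mathcal E}=(0\ \ I)$ for $(P_{sh})$, so the rank condition always holds. We obtain the following strengthening of [SF02, Cors. 4.1 and 4.2].

**Corollary 5.1.** *Suppose that a barrier method applied to $(P_{sl})$ or $(P_{sh})$ is jammed at $(x^*,s^*)$. Then (3.4) holds, and $v=y_{\mathcal I}$ satisfies*

$$
v_{\mathcal A}>0,\qquad v_{\mathcal N}=0,\qquad Q(x^*)^Tv=0,\qquad v^Tq(x^*)<0 .
$$

*If all $q_i$ are concave, the system $q(x)\ge0$ has no solution.*

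**Proof.** Theorem 3.1(c) applies. For $(P_{sl})$, the equation $J^{*T}y=0$ means that $y_{\mathcal E}=v$ and $Q(x^*)^Tv=0$, and we have $v^Ts^*=0$. For $(P_{sh})$, it means that $y_{\mathcal E}=-v$ and $Q(x^*)^Tv=0$, and we have $v^T(q(x^*)+s^*)=0$. In both cases $v^Tq(x^*)=y_{\mathcal E}^Tc_{\mathcal E}^*$, which is negative by (3.2). In the concave case, $x^*$ maximizes $v^Tq$, so $v^Tq$ is negative everywhere. ∎

### 5.2. Failure of the shift reformulation

Consider the shift reformulation of an instance of the Wächter–Biegler problem:

$$
\text{minimize}\ x\quad\text{subject to}\quad x^2-1+s_1\ge0,\quad x-\tfrac12+s_2\ge0,\quad s=0. \tag{5.1}
$$

Its solution has $x=1$. Sporre and Forsgren [SF02, Sec. 4.2] report numerical convergence to $x=-1$, $s=(0,3/2)$, with the multipliers diverging along $(1,2)$, and they leave the proof open.

**Corollary 5.2.** *Apply the barrier method to (5.1) with the exact Hessian, a fixed $\mu_{\mathcal I}>0$, and $\alpha_k=\tau\bar\alpha_k$ for a fixed $\tau\in(0,1)$. It jams at an infeasible point for all initial points in a nonempty open set $U$. This set contains points with $s_1=0$ and $\lambda_{\mathcal E}=-\lambda_{\mathcal I}$. For every such point in $U$,*

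$$
x\to-1,\qquad s\to(0,\tfrac32),\qquad \Delta\lambda_{\mathcal I}/\|\Delta\lambda_{\mathcal I}\|\to(1,2)/\sqrt5,
$$

*and the rates of Corollary 3.1 hold.*

**Proof.** Take $w^*=d=(-1,0,3/2)$ and $y_{\mathcal I}=-y_{\mathcal E}=(1,2)$. Both inequalities are active at $w^*$, and

$$
J^{*T}y=0,\qquad J^*_{\mathcal E}d=(0,\tfrac32)=c^*_{\mathcal E},\qquad J^*_{\mathcal I}d=(2,\tfrac12)>0 .
$$

The $4\times3$ matrix $J^*$ has rank three, so the triple is simple and nondegenerate. Theorem 4.2 provides $U$, and Theorem 3.1(b) shows that the limits are infeasible.

The point (4.4) has $s_1=0$ and $\lambda_{\mathcal E}=-\lambda_{\mathcal I}$. Since $\Delta s=-s$, the value $s_1=0$ is preserved. The only point near $w^*$ with $s_1=0$ and both inequalities active is $w^*$ itself. Finally, the null space of $Q(-1)^T=(-2\ \ 1)$ is spanned by $(1,2)$, so Corollary 5.1 gives the direction. ∎

## 6. Summary and discussion

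When a barrier method jams at a point where the equality constraint gradients are linearly independent, its multipliers follow a single ray up to a logarithmic error. Their position along the ray is determined by the step lengths. The direction of the ray certifies that the linearized constraints are inconsistent, and it is positive on exactly the active inequality constraints.

Under the assumptions of Section 4, the conditions of Definition 3.2 are also sufficient for nondegenerate triples. For triples that are simple as well, jamming occurs from an open set of initial points.

We have kept two assumptions of [SF02]: the primal search directions are bounded, and every active inequality constraint blocks the step. Both are proved for the runs in Theorem 4.2, but we do not know how far they can be weakened in general. That theorem is also local, and the full set of initial points from which (5.1) fails remains to be determined.
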